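# Solving the Bias-Reduced Equations for Indirect Treatment Comparisons Can Be as Hard as Finding a Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-arm trials held by different sponsors can be compared in a common population by combining calibration weights with an outcome model. Zhu et al. (2025) fit the two working models through bias-reduced estimating equations. They need two communication rounds when the outcome model is linear, and leave an efficient scheme for generalized linear models open. We prove worst-case lower bounds for solving these equations, with log-linear weights, a shared basis and a growing number of discrete covariates. With the logit link, it is PPAD-hard to find coefficients that one cycle of recalibrating and refitting changes by at most 1, even from pooled data. The same holds for the log link when the target is a union of two or more trials. For either link and five trials, reaching tolerance $N^{-1/2}$ with $N$ patients can require communication exponential in the number of covariates, in any number of rounds. These bounds hold for data arbitrarily close to identical trial populations with coin-flip outcomes. For the remaining case, the log link with one target trial, we give a distributed algorithm. It runs in polynomial time under a regularity condition that all our hard instances satisfy.

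*Keywords:* Calibration weighting; Communication complexity; Double robustness; PPAD; Single-arm trials.

## 1 Introduction

Health technology assessments often compare drugs that were studied in separate single-arm trials. The trials enroll different patients, and their sponsors rarely exchange records. Zhu et al. (2025) address both obstacles with distributed augmented calibration weighting (DAC), which transports each trial's outcomes to any union of trial populations using aggregated data.

Their bias-reduced version fits the weights and the outcome model jointly. With a linear outcome model, the weights can be computed first and the regression second. With a logistic or log-linear outcome model, each fit depends on the other. Zhu et al. give the resulting system as their Equations (20)–(21) and leave a communication-efficient solver for future work. This case matters because response rates are common endpoints in single-arm trials.

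Each half of the system is a strictly convex problem, so one might expect a well-designed iteration to solve it. We show that the two halves together can encode a game, and that every solution then reveals an approximate equilibrium. On data satisfying the two assumptions of Section 2, we obtain the following classification.

| Outcome link | One target trial | Two or more target trials |
|---|---|---|
| identity | sequential fits (Zhu et al.) | sequential fits (Zhu et al.) |
| log | polynomial time (Theorem 1) | PPAD-hard (Theorem 2) |
| logit | PPAD-hard (Theorem 2) | PPAD-hard (Theorem 2) |

PPAD is the complexity class for which computing Nash equilibria is complete (Daskalakis et al., 2009). A polynomial-time solver for any hard entry would compute approximate Nash equilibria in polynomial time.

We also prove a bound that needs no complexity assumption. With five trials and $p$ basis functions, solving the equations to tolerance $N^{-1/2}$ can require $2^{\Omega(p)}$ bits, on data with $\log N=\Theta(p\log p)$ (Theorem 3). For the identity link, $p$ sums from each target site suffice.

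These are worst-case results about solving the equations as $p$ grows. They do not exclude doubly robust inference by other methods, or approximation of the scalar effect estimate without its nuisance coefficients.

### 1.1 Related Work

The estimating equations originate with Kim and Haziza (2014) and Vermeulen and Vansteelandt (2015). The closest statistical work is Ghosh and Tan (2020). They note that the coupled sample equations may have no solution or several, and avoid them with a two-step estimator that is valid when either working model is correct. We know of no earlier computational or communication lower bound for these equations.

Our reductions start from two known results. Bernasconi et al. (2026) and Anagnostides et al. (2026), building on Bernasconi and Castiglioni (2026), proved that quadratic min-max problems are PPAD-hard. Babichenko and Rubinstein (2016) proved an exponential communication bound for approximate Nash equilibria. Our contribution is to realize these problems as patient counts while controlling every solution in the unbounded parameter space.

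We borrow four standard ideas: smoothed best responses (McKelvey and Palfrey, 1995), imitating players (McLennan and Tourky, 2010), the determinantal formula for weighted least squares (Ben-Tal and Teboulle, 1990), and conjugate duality for differences of convex functions (Toland, 1978).

### 1.2 Overview of the Paper

Section 2 defines the problem. Section 3 gives the algorithm for the tractable case, and Section 4 constructs the hard data. Section 5 states the theorems, and Section 6 discusses them. All proofs are in the Supplementary Material, which follows the references.

## 2 Preliminaries

A source trial supplies binary outcomes under one treatment. The target population is the union of $J$ other trials. Both working models use the same basis $g\in[-1,1]^p$, whose first entry is 1.

We group patients into cells $c$ with rational basis vectors $g_c$. Cell $c$ contains $\pi_c$ source patients, of whom a fraction $m_c$ have the event, and $\pi_cw_{jc}$ patients of target site $j$. We call these data a *table*, and write $N$ for the total number of patients.

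**Assumption 1 (Positivity).** Every cell has $\pi_c>0$, $w_{jc}>0$ for all $j$, and $0<m_c<1$. The vectors $g_c$ span $\mathbb R^p$.

This assumption is in force throughout. The outcome model is $h(\beta^Tg)$, where $h(t)$ equals $t$, $e^t$ or $e^t/(1+e^t)$ for the identity, log or logit link. The weight model for site $j$ is $\exp(\gamma_j^Tg)$. Equations (20)–(21) of Zhu et al. become

$$\sum_c\pi_c\,h'(\beta^Tg_c)\,\{w_{jc}-e^{\gamma_j^Tg_c}\}\,g_c=0,\qquad j=1,\dots,J,\tag{1}$$

$$\sum_c\pi_c\,W_c\,\{m_c-h(\beta^Tg_c)\}\,g_c=0,\qquad W_c=\sum_{j=1}^Je^{\gamma_j^Tg_c}.\tag{2}$$

For fixed $\beta$, (1) is the first-order condition of a strictly convex, coercive function. Denote its solution by $\Gamma(\beta)=(\Gamma_1(\beta),\dots,\Gamma_J(\beta))$. Likewise, (2) has a unique solution $B(\gamma)$ for fixed $\gamma$. One cycle of recalibrating and refitting is the map $T=B\circ\Gamma$. We call $\beta$ an **$\varepsilon$-solution** if

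$$\|T(\beta)-\beta\|_\infty\le\varepsilon .$$

This is the usual stopping rule, but a solver may find $\beta$ by any method.

**Proposition 1.** Equations (1)–(2) have an exact root. The map $T$ is constant if the link is the identity, if the outcome model fits the table exactly, or if all the weight models do.

The next condition excludes extreme fitted values and nearly collinear covariates. Let $\mathcal G$ be the convex hull of the range of $\Gamma$.

**Assumption 2 ($\kappa$-regularity).** For some $\kappa\ge N$, we have $\sum_cg_cg_c^T\succeq\kappa^{-1}I$. Moreover, $|\gamma_j^Tg_c|\le\log\kappa$ and $|B(\gamma)^Tg_c|\le\log\kappa$ for all $\gamma\in\mathcal G$ and all $j,c$.

Finally, a table is **$\delta$-null** if, in every cell, $|m_c-1/2|\le\delta$ and the relative frequencies at any two sites differ by a factor of at most $e^\delta$. For small $\delta$, overlap is almost perfect, and even intercept-only working models are almost correct.

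## 3 Distributed Reverse Calibration Method

Consider the log link with $J=1$. In DAC, the source calibrates to a summary of the target. We let the target calibrate to a summary of the source. Define

$$t(\gamma)=\sum_c\pi_cm_ce^{\gamma^Tg_c}g_c,$$

and let $R(\gamma)$ be the unique $\beta$ satisfying

$$\sum_c\pi_cw_{1c}\,e^{\beta^Tg_c}g_c=t(\gamma).\tag{3}$$

The source can compute $t(\gamma)$ and $B(\gamma)$ locally. Given $t(\gamma)$, the target can solve (3) locally.

**Algorithm 1 (Reverse calibration with step size $\eta$).**

1. The target sends its sum of $g$. The source sets $\gamma=\Gamma(0)$.
2. The source sends $t(\gamma)$. The target returns $R(\gamma)$.
3. The source computes $r=B(\gamma)-R(\gamma)$.
4. If $\|r\|_2\le\varepsilon\eta$, output $R(\gamma)$. Otherwise replace $\gamma$ by $\gamma+\eta r$ and go to Step 2.

*Remark 1.* As a function of $t$, the discrepancy $r$ is a gradient, so the algorithm climbs a potential. This relies on the fitted mean times the fitted weight being a single exponential.

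## 4 Encoding Games in Trial Data

We first describe an idealized system, and then build a table that imitates it.

A **template** consists of:

- a set $\mathcal X\subseteq\{-1,0,1\}^d\setminus\{0\}$, closed under negation and containing the unit vectors $e_i$;
- labels $F_a:\mathcal X\to[-1,1]$ and symmetric $d\times d$ matrices $A_a$, for $a=1,\dots,H$ with $H\le2$;
- a vector $u\in\mathbb R^d$ and a gain $G\ge1$.

For $b\in\mathbb R^d$, put $Z(b)=\sum_{x\in\mathcal X}e^{b^Tx}$. Let $y_a(b)$ be the weighted least squares coefficient defined by

$$\sum_{x\in\mathcal X}e^{b^Tx}\{F_a(x)-y_a(b)^Tx\}\,x=0.\tag{4}$$

Since $\pm e_i\in\mathcal X$, the Gram matrix in (4) is at least $2I$. The system to be imitated is

$$\nabla Z(b)=G\Big\{u+\sum_aA_ay_a(b)\Big\}.$$

Let $\mathcal D=\{e_i\}\cup\{e_i-e_l:i<l\}$. An integer $S\ge2$ is a **size** of the template if it bounds $d$, $|\mathcal X|$, $G$, and $e^{\|x\|_1}$ for $x\in\mathcal X$. It must also bound, in absolute value, the entries of $u$ and $A_a$ and all minors of the matrix with rows $\mathcal X\cup\mathcal D$.

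We use two designs.

- The **single design** has $H=J=1$ and the logit link. Its basis is $g=(1,z_0,x)$, and we set $A_1'=A_1-\frac12\sum_{x\in\mathcal X}xx^T$.
- The **paired design** has the log or logit link and $J=2H$ target sites, indexed by $j=(a,\pm)$. Its basis is $g=(1,z_0,z_1,\dots,z_H,x)$, and we set $A_a'=A_a$.

We call $(1,z)$ the auxiliary block of $g$. The matrices $xx^T$, $x\in\mathcal D$, form a basis of the symmetric matrices, and we can write

$$A_a'=\sum_{x\in\mathcal D}(\alpha^+_{ax}-\alpha^-_{ax})\,xx^T,\qquad 1\le\alpha^\pm_{ax}\le2S^2.\tag{5}$$

Fix $\delta\in(0,1/4)$ and a small $\rho>0$. Let $\beta_0^\circ=h^{-1}(1/2)$, and define $\nu,L,k,\lambda$ by

$$\nu=e^{\beta_0^\circ-L/2}=\frac{\rho}{JG},\qquad k=\lceil2L/\delta\rceil,\qquad\lambda=\delta/5.$$

Define $\beta^\circ$ by $\beta^{\circ T}g=\beta_0^\circ+Lz_0$. The cells are listed below. Unmentioned $z$-coordinates are zero, $s$ ranges over $\pm1$, and $a$ ranges over $1,\dots,H$.

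| Cells | $x$ | $z$ | Source mass | Event fraction |
|---|---|---|---|---|
| anchor | $0$ | one with $z=0$; one with $z_0=1/k$; if paired, one with $z_a=1$ for each $a$ | $\rho^{-4}$ | $h(\beta^{\circ T}g)$ |
| reading | $x\in\mathcal X$ | $z_0=-1/2$ | $1$ | $1/2$, plus $\rho u_i/J$ if $x=e_i$ |
| driving (single) | $\pm x$, $x\in\mathcal D$ | $z_0=-s$ | $\alpha^s_{1x}$ | $1/2$ |
| driving (paired) | $\pm x$, $x\in\mathcal D$ | $z_0=-1$, $z_a=s$ | $\alpha^s_{ax}/(2\sinh\lambda)$ | $1/2$ |

In the single design, put $\gamma_1^\circ=0$. In the paired design, put $\gamma_j^{\circ T}g=\pm\lambda z_a$ and $F_j=\pm F_a$ for $j=(a,\pm)$. The target sites are defined by

$$\log w_{jc}=\gamma_j^{\circ T}g_c+\rho F_j(x_c)\,\mathbb I(c\text{ is a reading cell}).$$

To obtain patient and event counts, multiply all masses by $\rho^{-2}$ and round.

**Proposition 2.** Let $\rho=S^{-C_1}$ for a sufficiently large integer $C_1=C_1(\delta)$. The table is $\delta$-null and $N$-regular, with $\rho^{-6}\le N\le\rho^{-7}$. Let $\beta$ be any 1-solution, and let $b$ and $b^+$ be the $x$-blocks of $\beta$ and $T(\beta)$. With $\Delta=\{SZ(b)\}^{-6}$, we have $N^{-1/2}\le\Delta$ and

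$$\Big\|\nabla Z(b^+)-G\Big\{u+\sum_aA_ay_a(b)\Big\}\Big\|_\infty\le\Delta.\tag{6}$$

*Remark 2.* The anchors contain almost all patients. They show a slight trend in $z_0$, which the outcome model extrapolates to the rare cells. Calibration on the reading cells then computes (4), and the driving cells feed the result into the regression through (5). That feedback needs both signs. They come either from the two tails of the logistic function or from two oppositely tilted targets. The log link with one target has neither.

## 5 Complexity Properties

We begin with the tractable case.

**Theorem 1.** Take the log link, $J=1$, a $\kappa$-regular table and $\varepsilon\in(0,1]$. With $\eta=\kappa^{-C}$ for a suitable absolute constant $C$, Algorithm 1 returns an $\varepsilon$-solution within $\kappa^{O(1)}\varepsilon^{-2}$ iterations. Each iteration exchanges $2p$ numbers of $O(\log(\kappa/\varepsilon))$ bits. The running time is polynomial in $\kappa$, $1/\varepsilon$ and the input length.

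The other nonlinear cases are hard, even with pooled data and a constant tolerance.

**Theorem 2.** Fix $\delta\in(0,1/4)$. Take the logit link with any fixed $J\ge1$, or the log link with any fixed $J\ge2$. Given all patient records, finding a 1-solution is PPAD-hard, even on tables that are $\delta$-null and $N$-regular.

Unlimited local computation does not make a communication-efficient solver possible.

**Theorem 3.** Fix $\delta\in(0,1/4)$, the log or logit link, and $J=4$. For infinitely many $p$, there is a family of $\delta$-null, $N$-regular tables with $\log N=\Theta(p\log p)$ and the following property. Any protocol that returns an $N^{-1/2}$-solution with probability at least $2/3$ on every table in the family exchanges $2^{\Omega(p)}$ bits in the worst case. This holds for any number of rounds.

In particular, no protocol uses a number of bits polynomial in $p$ and $\log N$.

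*Remark 3.* The hardness does not come from a parameter constraint. An exact root exists, every 1-solution has coefficients of order at most $\log N$, and the solver may return any solution.

*Remark 4.* Exact counts are unnecessary. The proof of Proposition 2 allows relative errors $O(\rho^2)$ in all counts. By Chebyshev's inequality, (6) therefore also holds with high probability for a random sample of $N^2$ patients from the constructed population.

## 6 Conclusion

The bias-reduced equations become much harder when the linear outcome model is replaced by a logistic or log-linear one. On regular tables, the log link with one target trial has a polynomial-time distributed solver. A second target trial or a logistic outcome model makes the problem PPAD-hard, and four target trials can force exponential communication. General-purpose extensions of DAC should therefore restrict the data further or avoid solving the coupled system, as Ghosh and Tan (2020) do.

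Our hard tables contain rare cells on which the fitted outcome model extrapolates badly, and we make no claim about typical trials. Two questions remain open: the communication cost with fewer than four target trials, and the complexity of approximating only the scalar effect estimate.

## Supplementary Material

### S1 Proof of Proposition 1

For a set $E$ of $p$ cells, let $M_E$ have rows $g_c^T$, $c\in E$. Let $\chi$ be the largest $\ell_\infty$ operator norm of $M_E^{-1}$ among the nonsingular $M_E$.

**Lemma S1.** Suppose $\psi'>0$, $\omega_c>0$, and $\sum_c\omega_c\{\psi(r_c)-\psi(\theta^Tg_c)\}g_c=0$. Then, for every $\theta^\circ$,

$$\|\theta-\theta^\circ\|_\infty\le\chi\max_c|r_c-\theta^{\circ T}g_c|.$$

*Proof.* The mean value theorem gives $\sum_c\omega_c'(r_c-\theta^Tg_c)g_c=0$ for some $\omega_c'>0$. By Cramer's rule and the Cauchy–Binet formula, $\theta$ is a convex combination of the vectors $M_E^{-1}r_E$, with weights proportional to $\det(M_E)^2\prod_{c\in E}\omega_c'$. Each of these vectors satisfies the bound. ∎

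Applied to (2), the lemma shows that $B$ has bounded range. Both $B$ and $\Gamma$ are continuous by the implicit function theorem, so Brouwer's theorem gives a fixed point of $T$.

For the identity link, (1) does not involve $\beta$. If the outcome model, or all the weight models, fit exactly, the exact coefficients solve the corresponding equations whatever the other block is. In each case $T$ is constant. ∎

### S2 Proof of Theorem 1

Write $w_c=w_{1c}$. For $v\in\{1,w,m\}$, put $\Phi_v(\theta)=\sum_c\pi_cv_ce^{\theta^Tg_c}$. Each $\nabla\Phi_v$ is a diffeomorphism from $\mathbb R^p$ onto the cone of strictly positive combinations of the $g_c$. Its inverse is $\nabla\Phi_v^*$, where $\Phi_v^*$ is the convex conjugate. Equations (1) and (2) read

$$\nabla\Phi_w(\beta)=\nabla\Phi_1(\beta+\gamma),\qquad\nabla\Phi_m(\gamma)=\nabla\Phi_1(\beta+\gamma).$$

With $t=t(\gamma)=\nabla\Phi_m(\gamma)$, it follows that

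$$R(\gamma)=\nabla\Phi_w^*(t),\qquad B(\gamma)+\gamma=\nabla\Phi_1^*(t)=R(\gamma)+\Gamma(R(\gamma)).$$

Hence

$$r=\Gamma(R(\gamma))-\gamma=\nabla(\Phi_1^*-\Phi_w^*-\Phi_m^*)(t).\tag{S1}$$

By the first equality, each update is a convex combination of $\gamma$ and a point in the range of $\Gamma$. All iterates therefore lie in $\mathcal G$. By the second, the potential $\Psi(\gamma)=(\Phi_1^*-\Phi_w^*-\Phi_m^*)(t(\gamma))$ satisfies

$$\nabla\Psi(\gamma)=\nabla^2\Phi_m(\gamma)\,r.$$

On $\mathcal G$, regularity and (S1) give $|r^Tg_c|\le2\log\kappa$. The linear predictors of $\gamma$, $R(\gamma)$ and $B(\gamma)+\gamma$ are thus bounded by $3\log\kappa$. The counts $\pi_cv_c$ lie in $[1,\kappa]$, and $p\le\kappa$. At these three points, the Hessians of $\Phi_m$, $\Phi_w$ and $\Phi_1$, their inverses, and the third derivatives therefore have norm $\kappa^{O(1)}$.

Consequently, for some $Q=\kappa^{O(1)}\ge2$, the map $B$ is $Q$-Lipschitz on $\mathcal G$, and on that set

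$$|\Psi|\le Q,\qquad\|\nabla^2\Psi\|\le Q,\qquad\nabla^2\Phi_m\succeq Q^{-1}I.$$

Taking $\eta=Q^{-2}$ gives

$$\Psi(\gamma+\eta r)-\Psi(\gamma)\ge\big(\eta Q^{-1}-\tfrac12Q\eta^2\big)\|r\|_2^2=\frac{\|r\|_2^2}{2Q^3}.$$

The algorithm thus stops after at most $4Q^8/\varepsilon^2$ updates. Its output $\beta=R(\gamma)$ satisfies

$$\|T(\beta)-\beta\|_2=\|B(\gamma+r)-B(\gamma)+r\|_2\le(Q+1)\varepsilon\eta\le\tfrac34\varepsilon .$$

It remains to allow finite precision. The derivative bounds extend, up to constant factors, to a $\kappa^{-O(1)}$ neighborhood of $\mathcal G$. If each update has error at most $\xi$, the distance $D$ from $\mathcal G$ obeys $D_{\rm new}\le(1-\eta)D+\xi$, so it stays below $\xi/\eta$. Each increase in $\Psi$ changes by at most $\kappa^{O(1)}\xi$. It therefore suffices to compute and transmit all quantities to accuracy $(\varepsilon/\kappa)^{C'}$ for a large constant $C'$.

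Each fit is a convex minimization over the polytope $\{\max_c|\theta^Tg_c|\le4\log\kappa\}$, on which the Hessian and its inverse are polynomially bounded. The ellipsoid method reaches the required accuracy in polynomial time. ∎

### S3 Proof of Proposition 2

Write $\tilde O(\rho^i)$ for a quantity bounded by $(Sk)^C\rho^i$, where $C$ may depend on $\delta$ but not on $C_1$ or the template. Since $k=O(C_1\log S)$, a large $C_1$ makes each of the finitely many $\tilde O(1)$ factors below smaller than $\rho^{-1/100}$.

A common rescaling of the counts does not affect (1)–(2). We therefore use the masses listed in Section 4, allowing relative errors $O(\rho^2)$ in $\pi_c$, $w_{jc}$ and $m_c$. The non-anchor cells have total mass $\tilde O(1)$, which gives the bounds on $N$. The table is $\delta$-null because $|\log w_{jc}|\le\delta/4$ and $|m_c-1/2|\le\delta$. The auxiliary vectors of the anchors form a square matrix whose inverse is $\tilde O(1)$.

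**Step 1: every calibration is close to $\gamma^\circ$.** Multiplying the $z_0$ column by $2k$ makes the design matrix integral. Expand any minor along its auxiliary columns, of which there are at most four. By the definition of $S$, the minor is $\tilde O(1)$. Nonzero minors are at least 1 in absolute value, so $\chi=\tilde O(1)$.

Lemma S1 now gives $\Gamma_j(\beta)=\gamma_j^\circ+\tilde O(\rho)$ for every $\beta\in\mathbb R^p$. The same bound holds on $\mathcal G$. There $W_c=W_c^\circ+\tilde O(\rho)$, where $W_c^\circ=\sum_je^{\gamma_j^{\circ T}g_c}\in[J,2J]$ depends only on $z$. On reading cells, $W_c^\circ=J$.

**Step 2: the regression for $\gamma\in\mathcal G$.** The vector $B(\gamma)$ minimizes

$$\sum_c\pi_cW_cD_c(\beta^Tg_c),\qquad D_c(t)=\int_{h^{-1}(m_c)}^t\{h(\tau)-m_c\}\,d\tau\ge0.$$

At $\beta^\circ$, anchors have $D_c=O(\rho^4)$ and other cells have $D_c=O(L)$. The minimum is thus $\tilde O(1)$, so every anchor has $D_c=\tilde O(\rho^4)$ at the minimizer. Each $D_c$ is convex, with curvature bounded below near its zero. Hence the auxiliary block of $B(\gamma)$ is within $\tilde O(\rho^2)$ of that of $\beta^\circ$.

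Hold this block fixed, and vary the $x$-block $b$ over a region where $Z(b)=\tilde O(1)$. The fitted means are

$$\nu e^{b^Tx}\{1+\tilde O(\rho)\}\ \text{ on reading cells},\qquad\mathbb I(z_0=1)+\tilde O(\rho^2)\ \text{ on driving cells}.$$

The gradient of the loss in $b$ is therefore

$$\frac\rho G\nabla Z(b)-f+\tilde O(\rho^2),\qquad f=\sum_c\pi_cW_c\{m_c-\mathbb I(z_{0c}=1)\}\,x_c.\tag{S2}$$

The leading terms of $f$ cancel between $x$ and $-x$, so $f=\tilde O(\rho)$.

Put $U=1+G\|f\|_1/\rho$ and $V=\log(U+|\mathcal X|+3)$. On the boundary of the body $\{b:\max_{x\in\mathcal X}b^Tx\le V\}$, we have $Z(b)=\tilde O(1)$, $\|b\|_\infty\le V$, and

$$b^T\nabla Z(b)\ge Ve^V-|\mathcal X|>VU.$$

By (S2), the radial derivative of the loss is positive there. Convexity places the minimizer $b^+$ inside the body. Thus

$$Z(b^+)=\tilde O(1),\qquad\nabla Z(b^+)=Gf/\rho+\tilde O(\rho).\tag{S3}$$

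It follows that $\exp|B(\gamma)^Tg_c|=\tilde O(\rho^{-2})\le N$. Step 1 bounds the weight predictors, and $\chi=\tilde O(1)$ gives the required Gram bound. So the table is $N$-regular.

**Step 3: the calibration at a 1-solution.** Let $\beta$ be a 1-solution and $\gamma=\Gamma(\beta)$. By Step 2, the auxiliary block of $\beta$ is within 2 of that of $\beta^\circ$, and $Z(b)\le SZ(b^+)=\tilde O(1)$.

Consequently, $h'(\beta^Tg_c)$ is of constant order on anchors and is $\tilde O(\rho^2)$ on driving cells. On reading cells it equals $\nu'e^{b^Tx}\{1+\tilde O(\rho)\}$, for a common factor $\nu'\in[e^{-3}\nu,e^3\nu]$.

In the auxiliary rows of (1), non-anchor cells contribute $\tilde O(1)$. Every anchor therefore has $w_{jc}-e^{\gamma_j^Tg_c}=\tilde O(\rho^4)$. Hence the auxiliary block of $\gamma_j$ is within $\tilde O(\rho^2)$ of that of $\gamma_j^\circ$.

Write the $x$-block of $\gamma_j$ as $\rho y$, where $y=\tilde O(1)$ by Step 1. The residual $w_{jc}-e^{\gamma_j^Tg_c}$ equals $\rho\{F_j(x)-y^Tx\}+\tilde O(\rho^2)$ on reading cells, and is $\tilde O(\rho)$ on driving cells. Dividing the $x$-rows of (1) by $\rho\nu'$ gives

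$$\sum_{x\in\mathcal X}e^{b^Tx}\{F_j(x)-y^Tx\}\,x=\tilde O(\rho).$$

Comparison with (4) shows that $y=y_1(b)+\tilde O(\rho)$ in the single design. In the paired design, $y=\pm y_a(b)+\tilde O(\rho)$ for $j=(a,\pm)$.

**Step 4: the feedback.** Up to an error $\tilde O(\rho^2)$, Step 3 gives

$$W_c=1+\rho\,y_1(b)^Tx_c\quad\text{(single)},$$

$$W_c=W_c^\circ+2\rho\sum_a\sinh(\lambda z_{ac})\,y_a(b)^Tx_c\quad\text{(paired)}.$$

Substitute these expressions into $f$ and pair $x$ with $-x$. Up to $\tilde O(\rho^2)$, there are three contributions:

- The perturbed event fractions contribute $\rho u$.
- A pair of driving cells with indices $a,x,s$ contributes $\rho s\alpha^s_{ax}xx^Ty_a(b)$, in either design.
- In the single design only, the reading cells also contribute $\frac\rho2\sum_{x\in\mathcal X}xx^Ty_1(b)$.

By (5), $f=\rho\{u+\sum_aA_ay_a(b)\}+\tilde O(\rho^2)$. Together with (S3), this bounds the left side of (6) by $\tilde O(\rho)$. Since $Z(b)=\tilde O(1)$ and $N^{-1/2}\le\rho^3$, both quantities are at most $\Delta$ for large $C_1$. ∎

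### S4 Proof of Theorem 2

We use Theorem 4.1 of Bernasconi et al. (2026), after mapping $[0,1]$ affinely onto $[-1,1]$ and rescaling the objective.

**Fact A.** The following problem is PPAD-hard. The input is a symmetric matrix $A$ and a vector $u$ with rational entries in $[-1,1]$, signs $s_1,\dots,s_d$, and an inverse-polynomial $\epsilon\in(0,1)$. The task is to find $y\in[-1,1]^d$ such that

$$|v_i|-v_iy_i\le\epsilon\quad\text{for all }i,\qquad v_i=s_i(u+Ay)_i.\tag{S4}$$

These are the approximate stationarity conditions for $u^Ty+\frac12y^TAy$ when coordinates with $s_i=1$ maximize and the others minimize.

Take the template with $H=1$, $\mathcal X=\{\pm e_i\}$, $F_1(\pm e_i)=s_i$, $A_1=A$, the given $u$, and $G=100d/\epsilon^2$. The rows $\mathcal X\cup\mathcal D$ form a totally unimodular matrix, so $S=\lceil G\rceil$ is a size. Use the single design for the logit link and the paired design for the log link. The table has polynomially many patients and can be built in polynomial time.

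Given a 1-solution, set $y=y_1(b)$. Equation (4) gives $y_i=s_i\tanh b_i$, and (6) gives

$$|2\sinh b_i^+-G(u+Ay)_i|\le1.$$

If $|v_i|\le\epsilon/2$, then (S4) holds for $i$. Otherwise, $b_i^+$ has the sign of $(u+Ay)_i$, and $e^{|b_i^+|}\ge G\epsilon/4$. Since $|b_i-b_i^+|\le1$, the coordinate $y_i$ has the sign of $v_i$. Using $|v_i|\le2d$,

$$|v_i|-v_iy_i\le2d\cdot2e^{-|b_i|}\le\frac{16ed}{G\epsilon}<\epsilon .$$

Running the reduction with $\epsilon/2$ leaves room to round $y$ to a rational vector. This proves the cases of the logit link with $J=1$ and the log link with $J=2$.

For larger $J$, multiply all counts by an integer $q$ and split one target site into $q$ identical parts. Each part receives $1/q$ of the original fitted weight, so $T$ is unchanged. The new table is still $\delta$-null, and is regular with $\kappa$ equal to its number of patients. ∎

### S5 Proof of Theorem 3

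We use the following consequence of Theorem 2.2 of Babichenko and Rubinstein (2016).

**Fact B.** Consider $n$-player games with actions $\pm1$ and payoffs in $[0,1]$. There are a constant $\epsilon>0$ and a division of the players between two parties with the following property. If each party knows only its own players' payoffs, any bounded-error randomized protocol for finding an $\epsilon$-Nash equilibrium needs $2^{\Omega(n)}$ bits.

**The template.** Let $a(v)\in\{1,2\}$ be the party holding player $v$, and let $\bar a(v)$ be the other party. Let $\phi_v(\sigma)\in[-1,1]$ be the gain to $v$ from playing $+1$ rather than $-1$ against the other actions in $\sigma\in\{\pm1\}^n$.

Give each player three coordinates $v,v',v''$, so that $d=3n$. The set $\mathcal X$ consists of all $\pm e_i$ and, for each player $v$, the *profile vectors* of $v$. These have $(x_1,\dots,x_n)=\sigma\in\{\pm1\}^n$, $x_{v'}=\pm1$, and zeros elsewhere. Set

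- $F_{a(v)}(x)=x_{v'}\phi_v(\sigma)$ on the profile vectors of $v$;
- $F_{\bar a(v)}(\pm e_{v''})=1$;
- the $(v',v'')$ and $(v'',v')$ entries of $A_{a(v)}$ equal to 1;
- the $(v,v'')$ and $(v'',v)$ entries of $A_{\bar a(v)}$ equal to 1.

All other labels and entries are zero. Take $u=0$ and $G=n^n$. By Hadamard's inequality, $S=d^d$ is a size. The paired design then has $J=4$, $p=3n+4$ and $\log N=\Theta(p\log p)$.

The source data do not depend on the payoffs, and party $a$ can construct the sites $(a,\pm)$ alone. The two parties can therefore simulate any protocol at no extra cost, with party 1 also playing the source and the coordinating center.

**Decoding a solution.** Let $\beta$ be an $N^{-1/2}$-solution. Since $\|b-b^+\|_\infty\le\Delta$, inequality (6) holds with $b$ in place of $b^+$ and with error $\Delta'=3\{SZ(b)\}^{-5}$. Put

$$P=\prod_{v=1}^n2\cosh b_v,\qquad Y=P\sum_{v=1}^n2\cosh b_{v'},$$

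so that $Z(b)=Y+\sum_{i=1}^d2\cosh b_i$.

The coordinate $v''$ occurs only in $\pm e_{v''}$. Equation (4) therefore gives $y_{a(v),v''}(b)=0$ and $y_{\bar a(v),v''}(b)=\tanh b_{v''}$. Row $v'$ of (6) becomes $|2(1+P)\sinh b_{v'}|\le\Delta'$, so $|b_{v'}|\le\Delta'$.

Let $\bar b$ be $b$ with all coordinates $v'$ set to zero. Let $\bar\phi_v$ be the mean of $\phi_v$ when the players act independently with mean actions $\tanh b_1,\dots,\tanh b_n$. By symmetry in $x_{v'}$, the solution of (4) at $\bar b$ has

$$y_{a,v}(\bar b)=0\ \ (a=1,2),\qquad y_{a(v),v'}(\bar b)=\frac P{1+P}\,\bar\phi_v,\qquad y_{\bar a(v),v'}(\bar b)=0.$$

Passing from $\bar b$ to $b$ changes each weight in (4) by a factor $1+O(\Delta')$. The Gram matrix is at least $2I$, so for large $n$,

$$\|y_a(b)-y_a(\bar b)\|_2=O\big(d^{3/2}Z(b)\Delta'\big)\le\frac1{4G}.$$

Rows $v''$ and $v$ of (6) now give

$$\Big|2\sinh b_{v''}-\frac{GP}{1+P}\,\bar\phi_v\Big|\le1,\tag{S5}$$

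$$\big|(Y+2\cosh b_v)\tanh b_v-G\tanh b_{v''}\big|\le1.\tag{S6}$$

A player with $|\bar\phi_v|\le\epsilon/2$ has regret at most $\epsilon/2$. Consider any other player $v$. By (S5), $\tanh b_{v''}=\operatorname{sign}(\bar\phi_v)\{1-o(1)\}$, uniformly as $n\to\infty$.

Let $b_*=\max_{1\le l\le n}|b_l|$. Inequality (S6) for player $v$ gives $Y+2\cosh b_*\ge G\{1-o(1)\}$. Since $Y\le3n(2\cosh b_*)^n$ and $G=n^n$, this forces $b_*\to\infty$. Inequality (S6) for the player attaining $b_*$ then gives

$$Y+2\cosh b_*\le\frac{G+1}{\tanh b_*}=G\{1+o(1)\}.$$

Returning to (S6) for player $v$, we obtain $\tanh b_v=\operatorname{sign}(\bar\phi_v)\{1-o(1)\}$. This player has regret $o(1)$.

For large $n$, the mean actions $\tanh b_v$ therefore form an $\epsilon/2$-Nash equilibrium. Party 1 rounds them to accuracy $n^{-2}$, which changes each regret by $O(1/n)$, and sends them using $O(n\log n)$ bits. By Fact B, the original protocol uses $2^{\Omega(n)}=2^{\Omega(p)}$ bits. ∎
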